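\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\cls}{\mathcal{A}(k,J,\beta)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Square-root tensor train ranks for stochastic trace estimation\\ at positive temperature}
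\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaussian random tensor train (TT) vectors estimate the trace of any positive semidefinite operator on tensors of order $d$ from a number of samples independent of $d$, provided that their rank is proportional to $d$. This work asks which rank is needed for partition functions and related spectral sums $\trace(f(H))$, where $H$ is a local Hamiltonian and $\log f$ has Lipschitz constant $\beta$. We show that rank of order $\sqrt d$ is necessary and sufficient for Gaussian TT vectors. This holds for every fixed $\beta$, every interaction graph with bounded interaction strength per mode, and every ordering of the modes. The proof rests on a volume law: the normalized partial traces of $f(H)$ have spectral norm exponentially small in the number of retained modes. We then allow arbitrary distributions of TT vectors. For modes of size two, a construction from expurgated convolutional codes improves on the exponent $1/2$ for every $\beta$, and a lower bound for all distributions limits the improvement. Together they show that, at low temperature, the smallest rank that gives bounded relative variance is $d^{1/2-\exp(-\Theta(\beta))}$.
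\end{abstract}

\section{Introduction}
\label{sec:intro}

Partition functions, spectral densities and smoothed eigenvalue counts are traces of positive definite matrices $A=f(H)\in\CC^{N\times N}$ that are too large to be formed \cite{LinSaadYang16,Weisse06}. They are commonly approximated by the estimator of Girard \cite{Girard89} and Hutchinson \cite{Hutchinson89},
\begin{equation}
\label{eq:GH}
\trace(A)\approx T_\ell(A):=\frac1\ell\sum_{i=1}^\ell\omega_i^*A\omega_i ,
\end{equation}
in which the $\omega_i$ are independent copies of a random vector $\omega$ that is isotropic, $\EE[\omega\omega^*]=I_N$. The estimator is unbiased, and its mean squared relative error equals the \emph{relative variance} $\Var[\omega^*A\omega]/\trace(A)^2$ divided by $\ell$.

For a system of $d$ particles or spins one has $N=n^d$, and $\omega$ must be stored in a compressed format. Kronecker products of $d$ small vectors can have a relative variance exponential in $d$ \cite{MeyerAvron}. The Gaussian random tensor train (TT) vectors of Rakhshan and Rabusseau \cite{RR20} behave much better. Bujanovi\'c, Kressner and Oli\'c \cite{BKO26} prove that, for TT rank $r$ and positive semidefinite $A$,
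\begin{equation}
\label{eq:known}
\Var[\omega^*A\omega]\le\Big(3\Big(1+\frac2r\Big)^{d-1}-1\Big)\trace(A)^2 ,
\end{equation}
so that the relative variance is at most $22$ once $r\ge d-1$. Cama\~no, Epperly, Meyer and Tropp \cite{CEMT26} obtain a refinement of \eqref{eq:known} with the same threshold $r\asymp d$, and use these vectors to compute partition functions of spin systems. The same threshold appears in the work of Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF26} on TT sketches. It is sharp in the worst case, because \eqref{eq:known} is an equality for the projector onto a real rank-one tensor. It is also costly: a TT vector takes $\bigO(dnr^2)$ memory, and an inner product of two such vectors takes $\bigO(dnr^3)$ operations.

The extremal projector is the zero-temperature state of non-interacting spins. One may therefore wonder whether a rank of order $d$ is ever needed at a fixed positive temperature. The closest work in this direction is by Iwaki and Hotta \cite{IwakiHotta24}. For a variant of Gaussian TT vectors, they compute the leading term of the relative variance in an expansion in $1/r$, for non-interacting Hamiltonians and for the classical Ising chain, and find it proportional to $d/r^2$. For other spin chains they propose a formula with a fitted parameter and support it numerically. The scale $r\asymp\sqrt d$ has also been observed numerically for frame potentials of random TT vectors \cite{LDT25}. We are not aware of a proven guarantee with $r=o(d)$ for general interacting quantum systems at arbitrary temperature, or of any work asking which distribution of TT vectors is best for them.

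We study both questions for $A=f(H)$, where $H$ is a sum of terms acting on at most $k$ modes, with total strength at most $J$ per mode, and $\log f$ is $\beta$-Lipschitz. The terms need not commute, and they may couple any modes, however distant in the train. The results are stated in terms of an explicit constant $s>0$, given in \eqref{eq:s}, which depends only on $n$, $k$ and $\beta J$.

For Gaussian TT vectors, we show that the relative variance is at most $22$ as soon as
$$
r\ge 8\sqrt{d/s}
$$
(Theorem~\ref{tm:variance} and Corollary~\ref{cor:mom}). For fixed $n$, $k$ and $\beta J$, this lowers the memory per vector from $\bigO(d^3)$ to $\bigO(d^2)$ and the cost of an inner product from $\bigO(d^4)$ to $\bigO(d^{5/2})$. The order $\sqrt d$ is exact. If $r/\sqrt d\to\infty$, a single sample has vanishing relative error. If $r/\sqrt d\to0$, then $\exp(\Omega(d/r^2))$ samples are needed (Proposition~\ref{prop:gauss-lower}). The main step is a bound on all partial traces of $f(H)$ (Theorem~\ref{tm:volume}). It assumes no decay of correlations, and hence also holds at and below phase transitions.

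Gaussian cores turn out not to be optimal. For $n=2$, let $r_\star(d)$ be the smallest TT rank at which some isotropic random vector has relative variance at most $22$ for all matrices in our class. For $\beta J\ge2$ and $d\to\infty$, we prove
\begin{equation}
\label{eq:rstar}
d^{\,1/(2+\gamma)-o(1)}\le r_\star(d)\le\bigO\big(d^{\,1/(2+s)}\big),\qquad \gamma:=24e^{-2\beta J}.
\end{equation}
The upper bound holds for all $\beta$. Thus the exponent $1/2$ can be improved at each fixed temperature, but no smaller exponent works at all temperatures.

Section~\ref{sec:prelim} fixes notation and relates the variance to partial traces. Section~\ref{sec:gh} bounds these partial traces and draws the consequences for Gaussian TT vectors. Section~\ref{sec:optimal} treats general distributions and proves \eqref{eq:rstar}.

\section{Preliminaries on random TT vectors and local Hamiltonians}
\label{sec:prelim}

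Let $n,d\ge2$ and $[d]=\{1,\ldots,d\}$. We identify $\CC^N$ with $(\CC^n)^{\otimes d}$ and call the factors \emph{modes}. The spectral, Frobenius and Schatten $p$-norms of a matrix are denoted by $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$, and $\preceq$ is the Loewner order. A vector $x\in\CC^N$ has \emph{TT rank at most $r$} if
\begin{equation}
\label{eq:tt}
x_{i_1,\ldots,i_d}=\sum_{\alpha_1,\ldots,\alpha_{d-1}=1}^r X^{[1]}_{i_1,\alpha_1}X^{[2]}_{\alpha_1,i_2,\alpha_2}\cdots X^{[d]}_{\alpha_{d-1},i_d}
\end{equation}
for some cores $X^{[j]}$. Equivalently, each unfolding that separates the first $j$ modes from the others has rank at most $r$ \cite{Oseledets11}.

\begin{definition}[\cite{BKO26,RR20}]
A Gaussian TT vector of rank $r$ is $\omega=r^{-(d-1)/2}x$, where $x$ is given by \eqref{eq:tt} with independent real standard normal entries in all cores.
\end{definition}

Such a vector is isotropic \cite[Lemma 2]{BKO26}. Since it is real, $\omega^*A\omega=\omega^T\operatorname{Re}(A)\,\omega$ for Hermitian $A$, so \eqref{eq:known} also covers complex matrices.

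A matrix \emph{acts on} $X\subseteq[d]$ if it is the tensor product of a matrix on the modes in $X$ with the identity on the other modes.

\begin{definition}
\label{def:class}
Let $k\ge1$ and $J,\beta>0$. The class $\cls$ consists of the matrices $A=f(H)$ such that
\begin{itemize}
\item[(a)] $H=\sum_{|X|\le k}h_X$, where $h_X$ is Hermitian and acts on $X$, and $\sum_{X\ni i}\|h_X\|_2\le J$ for all $i\in[d]$;
\item[(b)] $f>0$ and $|\log f(x)-\log f(y)|\le\beta|x-y|$ on the spectrum of $H$.
\end{itemize}
\end{definition}

By extending $\log f$ piecewise linearly, we may assume that (b) holds on all of $\R$. The main example is $f(x)=e^{-\beta x}$, for which $\trace(A)$ is the partition function at temperature $1/\beta$. Other examples are the Fermi function $(1+e^{\beta(x-E)})^{-1}$, the Lorentzian $((x-E)^2+\beta^{-2})^{-1}$, and $(x-E)^{-1}$ when $H\succeq(E+\beta^{-1})I$. The case $k=1$ corresponds to Kronecker sums $H$. Matrices in $\cls$ can have condition number $e^{2\beta Jd}$.

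For $S\subseteq[d]$, let $A_S$ be the $n^{|S|}\times n^{|S|}$ \emph{partial trace} of $A$ over the modes outside $S$. The map $A\mapsto A_S$ preserves the trace and the Loewner order. For an interval $I=\{i,\ldots,j\}\subseteq[d]$, let $e(I)\in\{0,1,2\}$ count how many of the inequalities $i>1$ and $j<d$ hold, and set
$$
w_I:=\Big(1+\frac1r\Big)^{|I|}r^{-e(I)} .
$$
The symbol $\mi$ always denotes a nonempty family of pairwise disjoint intervals, and $S(\mi)$ denotes their union.

The next lemma follows from the known formula for the fourth moments of $\omega$; see \cite{CEMT26} and the related expansions in \cite{CDF26,IwakiHotta24,MeyerAvron}. We give the short derivation.

\begin{lemma}
\label{lemma:wick}
For a Gaussian TT vector $\omega$ of rank $r$ and a Hermitian matrix $B$,
$$
\Var[\omega^*B\omega]\le\sum_{\mi}\|B_{S(\mi)}\|_F^2\prod_{I\in\mi}2w_I .
$$
\end{lemma}
\begin{proof}
Each core occurs four times in $(\omega^*B\omega)^2$. By Wick's formula, the expectation is a sum over $\pi\in\{0,1,2\}^d$, where $\pi_j$ selects one of the three pairings of the copies of core $j$. Let $0$ label the pairing that joins the two copies attached to the same factor $B$. The sum over the four indices between cores $j$ and $j+1$ equals $r^2$ if $\pi_j=\pi_{j+1}$ and $r$ otherwise, and the normalization of $\omega$ divides it by $r^2$. Therefore
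$$
\EE[(\omega^*B\omega)^2]=\sum_{\pi}r^{-|\{j:\,\pi_j\ne\pi_{j+1}\}|}\,\trace(B_SB_S^{\Gamma}),\qquad S=\{j:\pi_j\ne0\},
$$
where $\Gamma$ transposes the modes with $\pi_j=2$. This only permutes entries, so $|\trace(B_SB_S^\Gamma)|\le\|B_S\|_F^2$. The term $\pi=0$ equals $\trace(B)^2$. For a fixed $S\neq\emptyset$, the powers of $r$ add up to $\prod_I2(1+1/r)^{|I|-1}r^{-e(I)}$, where $I$ ranges over the maximal intervals in $S$.
\end{proof}

\section{Girard--Hutchinson estimation with Gaussian TT vectors}
\label{sec:gh}

The trivial estimate $\|A_S\|_F\le\trace(A)$ lets about $d^2/2$ intervals contribute a term of order $r^{-2}$ each in Lemma~\ref{lemma:wick}, which leads to $r\asymp d$. We will show that only short intervals matter for $A\in\cls$. From now on, we set
\begin{equation}
\label{eq:s}
b:=\max\Big\{\beta J,\frac1{8k}\Big\},\qquad p:=16kb\ge2,\qquad s:=\frac{\log\big(1+(n-1)e^{-9b}\big)}{16kb}.
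\end{equation}

\subsection{Bounds for partial traces}

For diagonal $H$ and $h_X$, changing $v$ indices of a multi-index changes the corresponding entry of $A$ by a factor of at most $e^{2\beta Jv}$. This prevents the trace from concentrating on a few multi-indices. Our substitute in the non-commuting case is an analogous statement for the root $A^{1/p}$. It starts from a standard commutator estimate; see, e.g., \cite{AKL16}.

\begin{lemma}
\label{lemma:commutator}
Let $H$ satisfy Definition~\ref{def:class}(a), and let $U$ be a unitary matrix acting on $v$ modes. For real $t$ with $2kJ|t|<1$,
$$
\|e^{tH}Ue^{-tH}\|_2\le(1-2kJ|t|)^{-v/k}.
$$
\end{lemma}
\begin{proof}
If $Y$ acts on $u$ modes, then $[H,Y]$ is the sum of those $[h_X,Y]$ for which $X$ meets these modes. Each summand acts on at most $u+k$ modes, and their norms add up to at most $2Ju\|Y\|_2$. By induction, the $j$-fold commutator $[H,\ldots,[H,U]\ldots]$ has norm at most $(2J)^j\,v(v+k)\cdots(v+(j-1)k)$. Multiplying by $|t|^j/j!$ and summing over $j$ gives the binomial series of the right-hand side.
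\end{proof}

\begin{lemma}
\label{lemma:harnack}
Let $A\in\cls$ and $c:=(7/8)^{2/k}$. Every unitary matrix $U$ acting on $v$ modes satisfies
$$
U^*A^{1/p}U\succeq\frac{c^{\,v}}6\,A^{1/p}.
$$
\end{lemma}
\begin{proof}
Let $\tau=1/(8kJ)$. Lemma~\ref{lemma:commutator} with $t=\pm\tau/2$ is equivalent to $U^*e^{\pm\tau H}U\preceq c^{-v}e^{\pm\tau H}$. We multiply these two inequalities by $\frac12e^{\mp\tau E}$, where $E\in\R$, and add them. Inversion reverses the Loewner order, and hence
\begin{equation}
\label{eq:sech}
U^*\sech\big(\tau(H-E\,I_N)\big)U\succeq c^{\,v}\sech\big(\tau(H-E\,I_N)\big).
\end{equation}
Consider the function
$$
g(x):=\tau\int_\R f(E)^{1/p}\sech(\tau(x-E))\,dE=\int_\R f(x-y/\tau)^{1/p}\sech(y)\,dy .
$$
Because $\beta/(p\tau)\le1/2$, the ratio $f(x-y/\tau)^{1/p}/f(x)^{1/p}$ lies between $e^{-|y|/2}$ and $e^{|y|/2}$. Together with $e^{-|y|}\le\sech(y)\le2e^{-|y|}$, this shows $\frac43f^{1/p}\le g\le8f^{1/p}$. Integrating \eqref{eq:sech} against $\tau f(E)^{1/p}\,dE$ now yields
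$$
U^*A^{1/p}U\succeq\frac18\,U^*g(H)U\succeq\frac{c^{\,v}}8\,g(H)\succeq\frac{c^{\,v}}6\,A^{1/p}. 
$$
\end{proof}

We will average this inequality over random unitaries $U$. To show that the average spreads out every vector, whether or not it has rank one, we use King's multiplicativity theorem for the depolarizing channel.

\begin{theorem}[King \cite{King03}]
\label{tm:king}
Let $0\le\eta\le1$ and $q\ge1$. Define $\Delta(X)=(1-\eta)X+\frac\eta n\trace(X)I_n$ on $\CC^{n\times n}$, and let $y=(1-\eta+\frac\eta n,\frac\eta n,\ldots,\frac\eta n)\in\R^n$. Then every unit vector $\phi\in(\CC^n)^{\otimes j}$ satisfies
$$
\|\Delta^{\otimes j}(\phi\phi^*)\|_{(q)}\le\|y\|_q^{\,j}.
$$
\end{theorem}

\begin{theorem}
\label{tm:volume}
For every $A\in\cls$ and every $S\subseteq[d]$,
$$
\|A_S\|_2\le6e^{-s|S|}\,\trace(A)\qquad\text{and}\qquad\|A_S\|_F^2\le6e^{-s|S|}\,\trace(A)^2 .
$$
\end{theorem}
\begin{proof}
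The second inequality follows from the first, since $\|A_S\|_F^2\le\|A_S\|_2\,\trace(A)$. Scale $f$ so that $\trace(A)=1$, and define $q$ by $1/p+1/q=1$. Fix a unit vector $\phi$ on the modes in $S$. With $I$ the identity on the other modes, set
$$
M:=(\phi\otimes I)^*A^{1/p}(\phi\otimes I).
$$
H\"older's inequality for Schatten norms gives
\begin{equation}
\label{eq:holder}
\phi^*A_S\phi=\big\|(\phi\otimes I)^*A^{\frac1{2p}}A^{\frac1{2q}}\big\|_F^2
\le\big\|(\phi\otimes I)^*A^{\frac1{2p}}\big\|_{(2p)}^2\,\big\|A^{\frac1{2q}}\big\|_{(2q)}^2=\|M\|_{(p)} .
\end{equation}
By duality, there is $W\succeq0$ with $\|W\|_{(q)}=1$ and $\trace(MW)=\|M\|_{(p)}$.

Recall that the $n^2$ Weyl matrices are the products of a power of the cyclic shift and a power of $\operatorname{diag}(e^{2\pi \mathrm{i}j/n})_{j}$. They are unitary, one of them is $I_n$, and averaging the conjugates of $X$ by all of them gives $\trace(X)I_n/n$. Let $\eta\in[0,1]$. Independently for each $i\in S$, let $U_i$ be a uniformly random Weyl matrix with probability $\eta$, and $U_i=I_n$ otherwise. Put $U=\bigotimes_{i\in S}U_i$, and let $v$ count the factors different from $I_n$. Then
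$$
\Sigma:=\EE[U\phi\phi^*U^*]=\Delta^{\otimes|S|}(\phi\phi^*),\qquad
\EE[c^{\,v}]=\big(1-\eta(1-n^{-2})(1-c)\big)^{|S|}=(y^Tz)^{|S|},
$$
with $y$ as in Theorem~\ref{tm:king} and
$$
z:=(1,\zeta,\ldots,\zeta)\in\R^n,\qquad\zeta:=1-\Big(1+\frac1n\Big)(1-c).
$$
We apply Lemma~\ref{lemma:harnack} to each realization of $U$, then H\"older's inequality, and then Theorem~\ref{tm:king}:
\begin{align}
\frac{(y^Tz)^{|S|}}6\,\|M\|_{(p)}
&\le\EE\,\trace\big((U\otimes I)^*A^{1/p}(U\otimes I)\,(\phi\phi^*\otimes W)\big)\nonumber\\
&=\trace\big(A^{1/p}(\Sigma\otimes W)\big)
\le\|A^{1/p}\|_{(p)}\|\Sigma\|_{(q)}\|W\|_{(q)}\le\|y\|_q^{|S|}.\label{eq:chain}
\end{align}

It remains to choose $\eta$. From $1-c\le\frac2k\log\frac87\le\frac2{7k}$ and Bernoulli's inequality, we have
$$
1>\zeta\ge1-\frac3{7k}\ge\Big(\frac47\Big)^{1/k},\qquad\text{and so}\qquad\zeta^p\ge\Big(\frac47\Big)^{16b}\ge e^{-9b}.
$$
Take $\eta=n\zeta^{p-1}/(1+(n-1)\zeta^{p-1})\in(0,1)$. Then $y$ is proportional to $(z_i^{p-1})_i$, which is the equality case $y^Tz=\|y\|_q\|z\|_p$ of H\"older's inequality. By \eqref{eq:holder} and \eqref{eq:chain},
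$$
\phi^*A_S\phi\le6\,\|z\|_p^{-|S|}=6\big(1+(n-1)\zeta^p\big)^{-|S|/p}\le6e^{-s|S|}. 
$$
\end{proof}

\begin{remark}
In physical terms, every subsystem $S$ of a Gibbs state has min-entropy at least $s|S|-\log6$. There is no correction for the boundary of $S$. This matters here, because an interval of the train may be an arbitrarily scattered set in the interaction graph. An exponential dependence of $s$ on $\beta J$ is unavoidable: if $n=2$ and $H$ is the Kronecker sum of $d$ copies of $\operatorname{diag}(-J,J)$, then $A=e^{-\beta H}$ has $\|A_S\|_2=(1+e^{-2\beta J})^{-|S|}\trace(A)$.
\end{remark}

\subsection{Variance and tail bounds}

We state the variance bound for all matrices dominated by $A$, so that it also applies to expectation values.

\begin{theorem}
\label{tm:variance}
Let $A\in\cls$, and let $\omega$ be a Gaussian TT vector of rank $r\ge2/s$. For every Hermitian $B$ with $-A\preceq B\preceq A$, and in particular for $B=A$,
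$$
\Var[\omega^*B\omega]\le V\,\trace(A)^2,\qquad V:=6\Big(\exp\Big(\frac{4d}{sr^2}+\frac8{sr}\Big)-1\Big)+12e^{-sd/2}.
$$
\end{theorem}
\begin{proof}
Both $A_S-B_S$ and $A_S+B_S$ are positive semidefinite. The trace of their product is therefore nonnegative, that is, $\|B_S\|_F\le\|A_S\|_F$. Set $x_I=2w_Ie^{-s|I|}$. The only family containing the interval $[d]$ is $\{[d]\}$, so Lemma~\ref{lemma:wick} and Theorem~\ref{tm:volume} imply
\begin{equation}
\label{eq:polymer}
\frac{\Var[\omega^*B\omega]}{\trace(A)^2}\le6\sum_\mi\prod_{I\in\mi}x_I\le6\Big(\exp\Big(\sum_{I\ne[d]}x_I\Big)-1\Big)+6x_{[d]} .
\end{equation}
As $r\ge2/s$, we have $x_I\le2r^{-e(I)}e^{-s|I|/2}$. For each length, there are at most $d$ intervals with $e(I)=2$ and at most two with $e(I)=1$. The claim follows from $\sum_{j\ge1}e^{-sj/2}\le2/s$.
\end{proof}

In particular, the guarantees in \cite[Theorem 7 and Corollary 8]{BKO26} hold on $\cls$, with the same constants, when $d-1$ is replaced by $8\sqrt{d/s}$.

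\begin{corollary}
\label{cor:mom}
Let $A\in\cls$, $\eps>0$ and $0<\delta<1$. Gaussian TT vectors of rank $r\ge8\sqrt{d/s}$ satisfy $\Var[\omega^*A\omega]\le22\,\trace(A)^2$. The median $T$ of $\lceil7\log(1/\delta)\rceil$ independent copies of $T_\ell(A)$ with $\ell\ge88\eps^{-2}$ satisfies
$$
\PP{|T-\trace(A)|>\eps\,\trace(A)}\le\delta .
$$
\end{corollary}
\begin{proof}
If $sd<1$, then $r>d$ and \eqref{eq:known} gives the variance bound. Otherwise $r\ge8/s$, and $V\le6(e^{17/16}-1)+12e^{-1/2}<22$. By Chebyshev's inequality, each copy of $T_\ell(A)$ misses the tolerance with probability at most $1/4$. By Chernoff's bound, at least half of $K$ copies do so with probability at most $(3/4)^{K/2}\le e^{-K/7}$.
\end{proof}

Since $1/s=\bigO(kbe^{9b})$, this rank remains $o(d)$ for fixed $k$ even if $\beta J$ grows like $\frac1{10}\log d$.

For fixed $s$, we have $V\to0$ when $d\to\infty$ and $r/\sqrt d\to\infty$. One sample then determines $\trace(A)$ to vanishing relative error. It also reproduces any given expectation value, so that it defines a thermal pure quantum state in the sense of Sugiura and Shimizu \cite{SugiuraShimizu13}.

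\begin{corollary}
\label{cor:single}
In the setting of Theorem~\ref{tm:variance}, let $\psi=A^{1/2}\omega/\|A^{1/2}\omega\|_2$. For every Hermitian matrix $O$ with $\|O\|_2\le1$, local or not, and every $0<\eps\le1$,
$$
\PP{\Big|\psi^*O\psi-\frac{\trace(OA)}{\trace(A)}\Big|>\eps}\le\frac{20V}{\eps^2}.
$$
\end{corollary}
\begin{proof}
Assume $\trace(A)=1$ and let $B=\frac12A^{1/2}(O-\trace(OA)I_N)A^{1/2}$. Then $-A\preceq B\preceq A$ and $\trace(B)=0$, and the error equals $2|\omega^*B\omega|/\omega^*A\omega$. By Chebyshev's inequality, the events $\omega^*A\omega<1/2$ and $|\omega^*B\omega|>\eps/4$ have probabilities at most $4V$ and $16V/\eps^2$.
\end{proof}

Below rank $\sqrt d$, the estimator fails for every matrix. It is observed in \cite[Section 4]{BKO26} that the norm of the first core contributes to the variance. The following argument accumulates this effect over all cores.

\begin{proposition}
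\label{prop:gauss-lower}
Let $A\ne0$ be positive semidefinite, and let $\omega_1,\ldots,\omega_\ell$ be Gaussian TT vectors of rank $r$. Then
$$
\PP{\max_i\omega_i^*A\omega_i\ge\tfrac12\trace(A)}\le\sqrt2\,\ell\,\exp\Big(-\frac d{6nr^2}\Big).
$$
\end{proposition}
\begin{proof}
Core $j$ has $\nu_j\le nr^2$ entries. Let $\xi_j$ be its Frobenius norm divided by $\sqrt{\nu_j}$. The norm and direction of a standard Gaussian vector are independent. Hence $\omega^*A\omega=Q\prod_j\xi_j^2$ with independent nonnegative $Q,\xi_1,\ldots,\xi_d$, where $\EE[\xi_j^2]=1$ and $\EE[Q]=\trace(A)$.

The moments of the chi distribution give $\Var[\xi_j^2]=2/\nu_j$ and $\Cov(\xi_j,\xi_j^2)=\EE[\xi_j]/\nu_j$. By the Cauchy--Schwarz inequality, $\EE[\xi_j]^2\le2\nu_j(1-\EE[\xi_j]^2)$, and so
$$
\EE[\xi_j]^2\le1-\frac1{2\nu_j+1}\le e^{-1/(3\nu_j)}.
$$
It follows that $\EE[(\omega^*A\omega)^{1/2}]\le\trace(A)^{1/2}e^{-d/(6nr^2)}$. Markov's inequality and a union bound complete the proof.
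\end{proof}

Neither a mean nor a median of means can exceed the largest sample. For fixed $n$ and $s$, and for $2/s\le r=o(\sqrt d)$, the number of samples that these estimators need for constant accuracy is therefore $\exp(\Theta(d/r^2))$ for every $A\in\cls$.

\section{The optimal rank among all distributions}
\label{sec:optimal}

The obstruction in Proposition~\ref{prop:gauss-lower} disappears when the cores are normalized. We therefore now consider arbitrary isotropic random vectors in $\CC^N$ of TT rank at most $r$, with a distribution that does not depend on $A$. Throughout this section, $n=2$.

\paragraph{A lower bound.}
We test the random vector against non-interacting spins in random fields. Averaging over the fields produces a weighted sum of the quantities $\|(\omega\omega^*)_S\|_F^2$, that is, a unitary weight enumerator in the sense of Rains \cite{Rains98}. The TT rank bounds each of these quantities from below.

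\begin{theorem}
\label{tm:lower}
Let $\beta J\ge2$, $\gamma=24e^{-2\beta J}$ and $L=8\lceil\log_2(2r)\rceil$. For every isotropic random vector $\omega$ of TT rank at most $r$, there is $A=e^{-\beta H}\in\mathcal A(1,J,\beta)$ such that
$$
\Var[\omega^*A\omega]\ge\Big(\exp\Big(\frac{\lfloor d/L\rfloor}{4r^2(4r)^\gamma}\Big)-1\Big)\trace(A)^2 .
$$
\end{theorem}
\begin{proof}
Let $u_1,\ldots,u_d$ be independent and uniform on the unit sphere of $\CC^2$, and let $H$ be the Kronecker sum of the matrices $J(I_2-2u_iu_i^*)$. With $\mu=\tanh(\beta J)$,
$$
\frac{NA}{\trace(A)}=G:=G_1\otimes\cdots\otimes G_d,\qquad G_i=I_2+\mu(2u_iu_i^*-I_2).
$$
Let $F$ exchange the factors of $\CC^2\otimes\CC^2$. From $\EE[(u_iu_i^*)^{\otimes2}]=(I_4+F)/6$ we obtain $\EE[G_i\otimes G_i]=(1-a)I_4+2aF$, where $a=\mu^2/3$. For a fixed unit vector $x$, expanding the tensor product gives
\begin{equation}
\label{eq:enumerator}
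\EE_u[(x^*Gx)^2]=\EE_S\big[2^{|S|}\,\|(xx^*)_S\|_F^2\big],
\end{equation}
where the random set $S$ contains each mode independently with probability $a$.

Suppose that $x$ has TT rank at most $r$. Let $\rho(S)$ be the rank of $(xx^*)_S$, which is also the rank of the unfolding of $x$ that separates $S$ from its complement. Since $(xx^*)_S$ has trace one, $\|(xx^*)_S\|_F^2\ge1/\rho(S)$. Fix $\lfloor d/L\rfloor$ disjoint intervals of length $L$, and let $R$ be the union of any $j$ of them. At most $2j$ summation indices in \eqref{eq:tt} connect $R$ with its complement, so $\rho(R)\le r^{2j}$. Moving one mode to the other side of an unfolding at most doubles its rank, so $\rho(S)\le2^{|S\triangle R|}r^{2j}$. Note that $|S|-|S\triangle R|=2|S\cap R|-|R|$. Choosing the best $R$ for each $S$, we find
$$
2^{|S|}\,\|(xx^*)_S\|_F^2\ge\prod_{I}\max\{1,Y_I\},\qquad Y_I:=r^{-2}\,2^{2|S\cap I|-L},
$$
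where $I$ ranges over the fixed intervals. The variables $Y_I$ are independent, and
$$
\EE[Y_I]=r^{-2}\theta^L,\qquad\theta:=2a+\frac{1-a}2=\frac{1+\mu^2}2 .
$$

Under the probability measure with density $Y_I/\EE[Y_I]$, the count $|S\cap I|$ is binomial with $L$ trials and success probability
$$
\frac{2a}\theta=\frac{4\mu^2}{3(1+\mu^2)}\ge\frac58 ,
$$
where we used $\mu^2\ge\tanh^2(2)>0.9$. A binomial distribution with integer mean has that mean as its median \cite{KaasBuhrman80}. By comparison with success probability $5/8$, the event $|S\cap I|\ge5L/8$ thus has probability at least $1/2$ under this measure. On this event, $Y_I\ge r^{-2}2^{L/4}\ge4$ and hence $Y_I-1\ge\frac34Y_I$. Consequently,
$$
\EE[\max\{1,Y_I\}]\ge1+\frac38r^{-2}\theta^L\ge\exp\Big(\frac14r^{-2}\theta^L\Big),
$$
because $r^{-2}\theta^L\le1$. Moreover, $1/\theta=1+\sech(2\beta J)\le\exp(2e^{-2\beta J})$ and $L\le8\log_2(4r)$, which gives $\theta^L\ge(4r)^{-\gamma}$.

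We have shown that \eqref{eq:enumerator} is at least $\Lambda:=\exp\big(\lfloor d/L\rfloor/(4r^2(4r)^\gamma)\big)$. By homogeneity and isotropy,
$$
\EE_u\EE_\omega\Big[\frac{(\omega^*A\omega)^2}{\trace(A)^2}\Big]\ge\frac{\EE[\|\omega\|_2^4]}{N^2}\,\Lambda\ge\Lambda ,
$$
so some choice of $u_1,\ldots,u_d$ has the required property.
\end{proof}

\paragraph{Expurgated Clifford TT vectors.}
Theorem~\ref{tm:lower} leaves room for an exponent slightly below $1/2$. The term $d/r^2$ in Theorem~\ref{tm:variance} comes mostly from short intervals, and we now construct a distribution for which short interior intervals contribute nothing. It uses the sequential circuits that generate TT vectors \cite{Schoen05} and encode quantum convolutional codes \cite{OllivierTillich03}. Discarding the random choices that create short codewords follows the idea of expurgation in coding theory \cite{Gallager65}.

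We need three standard facts; see, e.g., \cite{DLT02,Gottesman97}. First, the $4^j$ \emph{Pauli strings} on $j$ modes, which are the tensor products of $I_2$ and the Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$, are Hermitian and form an orthogonal basis. Thus, for Hermitian $A$,
\begin{equation}
\label{eq:parseval}
\sum_{P\text{ acts on }S}\trace(AP)^2=2^{|S|}\|A_S\|_F^2 .
\end{equation}
Second, up to phases, these strings form a group that we identify with $\FF_2^{2j}$. A \emph{Clifford matrix} $C$ is a unitary matrix for which $P\mapsto CPC^*$ permutes the Pauli strings up to signs. It induces an invertible linear map on $\FF_2^{2j}$, which we also denote by $C$. Third, there are finitely many Clifford matrices up to phases, and a uniformly random one maps any fixed nonzero element of $\FF_2^{2j}$ to a uniformly random nonzero element.

Let $r=2^m$ with $1\le m<d$. For $t=1,\ldots,d-m$, let $C_t$ be a Clifford matrix acting on the modes $t,\ldots,t+m$, and put $C=C_{d-m}\cdots C_1$. For $a\in\{0,1\}^d$, let $\mathsf Z^a=\mathsf Z^{a_1}\otimes\cdots\otimes\mathsf Z^{a_d}$. Up to sign, $C\mathsf Z^aC^*$ is a Pauli string $P(a)=(P_1,\ldots,P_d)$. It is determined by the recursion
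\begin{equation}
\label{eq:trellis}
v_0=(\mathsf Z^{a_1},\ldots,\mathsf Z^{a_m}),\qquad(P_t,v_t)=C_t(v_{t-1},\mathsf Z^{a_{t+m}}),\qquad(P_{d-m+1},\ldots,P_d)=v_{d-m},
\end{equation}
in which $v_t=v_t(a)\in\FF_2^{2m}$ depends only on $a$ and $C_1,\ldots,C_t$. Let $E_t$ be the set of nonzero $a$ supported in $\{j:\max\{m,t\}<j\le t+m\}$, and note that $|E_t|\le r-1$.

\begin{definition}
\label{def:clifford}
For $t=1,\ldots,d-m$ in turn, draw $C_t$ uniformly among the Clifford matrices on the modes $t,\ldots,t+m$ for which $v_t(a)\ne0$ for all $a\in E_t$. Draw $z\in\{0,1\}^d$ uniformly and independently, and let $e_z$ be the corresponding coordinate vector. We call $\omega=\sqrt N\,Ce_z$ an expurgated Clifford TT vector of rank $r$.
\end{definition}

The condition on $C_t$ says that at most $m$ vectors in $\FF_2^{2m}$ are linearly independent. The next proof shows that a uniform $C_t$ violates it with probability less than $1/r$. The distribution is therefore well defined and can be sampled by rejection.

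\begin{lemma}
\label{lemma:clifford}
The vector $\omega$ of Definition~\ref{def:clifford} is isotropic and has TT rank at most $r$. For every Hermitian $A$,
$$
\Var[\omega^*A\omega]\le\sum_{\mi}\|A_{S(\mi)}\|_F^2\prod_{I\in\mi}w_I ,
$$
where the sum includes only those families in which all intervals with $e(I)=2$ have $|I|>m$.
\end{lemma}
\begin{proof}
We call $(v_{t-1},\mathsf Z^{a_{t+m}})\in\FF_2^{2m+2}$ the \emph{input} of step $t$ in \eqref{eq:trellis}. For $a\in E_t$ this input is nonzero, since either $a_{t+m}=1$, or $a\in E_{t-1}$ and then $v_{t-1}(a)\ne0$. Exactly three of the $4r^2-1$ nonzero outputs have $v_t=0$. A uniform $C_t$ is thus rejected with probability at most $3(r-1)/(4r^2-1)<1/r$. For all $x\ne0$ and $y$ in $\FF_2^{2m+2}$, it follows that
\begin{equation}
\label{eq:transition}
\PP{C_t(x)=y\;\middle|\;C_1,\ldots,C_{t-1}}\le\frac1{4r^2-1-3(r-1)}\le\frac{1+1/r}{4r^2}.
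\end{equation}

For $t\le d-m$, the vector $C_t\cdots C_1e_z$ is the tensor product of a vector on the first $t+m$ modes and a coordinate vector. Its $t$th unfolding therefore has rank at most $2^m$, and the later factors of $C$ act only on modes larger than $t$. For $t>d-m$, the unfolding has fewer than $2^m$ columns. This proves the bound on the TT rank.

We have $\omega\omega^*=\sum_a(-1)^{a^Tz}\,C\mathsf Z^aC^*$. Averaging over $z$ proves isotropy and gives
\begin{equation}
\label{eq:var-pauli}
\Var[\omega^*A\omega]=\sum_{a\ne0}\EE\big[\trace(AP(a))^2\big].
\end{equation}

Fix $a\ne0$. A step with zero input has zero output. We divide the steps with nonzero input into \emph{runs} $\{t_0,\ldots,t_1\}$, ending each run at the first step with $v_{t_1}=0$ or $t_1=d-m$. To a run we assign the interval of modes
$$
I=\{t_0,\ldots,t_1\}\ \text{ if }t_1<d-m,\qquad I=\{t_0,\ldots,d\}\ \text{ if }t_1=d-m .
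$$
These intervals form a nonempty disjoint family $\mi(a)$, from which the runs can be recovered, and $P(a)$ acts on $S(\mi(a))$.

Suppose that one of these intervals has $e(I)=2$ and $|I|\le m$. Then $v_{t_0-1}(a)=0$, $a_{t_0+m}=1$ and $v_{t_1}(a)=0$. Let $a'$ agree with $a$ on $\{t_0+m,\ldots,t_1+m\}$ and vanish elsewhere. Then $a'\in E_{t_1}$, while $v_{t_1}(a')=v_{t_1}(a)=0$ by \eqref{eq:trellis}. This contradicts the choice of $C_{t_1}$, so only the families in the statement occur.

Now fix such a family $\mi$ and a Pauli string $P$ acting on $S(\mi)$. We bound the expected number of $a$ with $\mi(a)=\mi$ and $P(a)=P$ by summing over all compatible values of $a$ and $(v_t)_t$. Entries of $a$ that do not enter a run must vanish. A run of $j$ steps admits at most $2^j$ choices of the entries $a_{t+m}$, and at most $r$ further choices of $a_1,\ldots,a_m$ if $t_0=1$. It admits at most $r^{2(j-1)}$ choices of $v_{t_0},\ldots,v_{t_1-1}$, whereas $v_{t_1}$ is either zero or prescribed by $P$. Once all these values are chosen, every step in a run must map a given nonzero input to a given output. By \eqref{eq:transition} and successive conditioning, the expected number is at most the product over the runs of
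$$
r^{[t_0=1]}\,2^j\,r^{2(j-1)}\Big(\frac{1+1/r}{4r^2}\Big)^j
=\Big(1+\frac1r\Big)^j2^{-j}\,r^{-2+[t_0=1]}\le2^{-|I|}w_I .
$$
Here brackets denote indicators, and the last step uses $2^{-j}=2^{-|I|}r^{[t_1=d-m]}$. Inserting this bound into \eqref{eq:var-pauli} and summing over $P$ with \eqref{eq:parseval} completes the proof.
\end{proof}

\begin{theorem}
\label{tm:clifford}
Let $A\in\cls$, and let $\omega$ be an expurgated Clifford TT vector of rank $r=2^m\ge2/s$. Then
$$
\frac{\Var[\omega^*A\omega]}{\trace(A)^2}\le6\Big(\exp\Big(\frac{4d}{s\,r^{2+s}}+\frac8{sr}\Big)-1\Big)+12e^{-sd/2}.
$$
\end{theorem}
\begin{proof}
Set $x_I=0$ if $e(I)=2$ and $|I|\le m$, and $x_I=w_Ie^{-s|I|}$ otherwise. By Lemma~\ref{lemma:clifford} and Theorem~\ref{tm:volume}, inequality \eqref{eq:polymer} holds for $B=A$ with these weights. The intervals with $e(I)\le1$ are treated as before. For the others, we use $(1+1/r)^m\le e^{1/2}<2$ and $e^{-sm}\le r^{-s}$ to obtain
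$$
\sum_{e(I)=2}x_I\le\frac d{r^2}\Big(1+\frac1r\Big)^me^{-sm}\sum_{j\ge1}e^{-sj/2}\le\frac{4d}{s\,r^{2+s}}. 
$$
\end{proof}

\begin{corollary}
\label{cor:rstar}
Fix $k$, $J$ and $\beta$. Let $r_\star(d)$ be the smallest $r$ for which some isotropic random vector of TT rank at most $r$ has relative variance at most $22$ for all $A\in\cls$. Then $r_\star(d)=\bigO(d^{1/(2+s)})$. If $\beta J\ge2$, then also $r_\star(d)=\Omega\big((d/\log d)^{1/(2+\gamma)}\big)$.
\end{corollary}
\begin{proof}
Let $r$ be the smallest power of two with $r^{2+s}\ge4d/s$. For large $d$, Theorem~\ref{tm:clifford} applies and bounds the relative variance by $6(e-1)+o(1)<22$. Conversely, $\mathcal A(1,J,\beta)\subseteq\cls$, so Theorem~\ref{tm:lower} shows that $r=r_\star(d)$ satisfies $\lfloor d/L\rfloor\le4r^2(4r)^\gamma\log23$. Here $L=\bigO(\log d)$ by the first part.
\end{proof}

For fixed $k$ and $\beta J\to\infty$, both $s$ and $\gamma$ are of the form $\exp(-\Theta(\beta J))$. The same is then true of the distance from $1/2$ of both exponents in \eqref{eq:rstar}.

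\section{Conclusions}

For partition functions of local Hamiltonians at any fixed positive temperature, and for the other spectral sums in Definition~\ref{def:class}, Gaussian TT vectors need a rank of order $\sqrt d$ rather than $d$. Well above this rank a single vector is enough, and well below it the sample count grows exponentially in $d/r^2$. For modes of size two, the exponent $1/2$ is the best one valid at all temperatures for any distribution. At each fixed temperature, expurgated Clifford TT vectors achieve a strictly smaller exponent.

These results have limitations. They concern the rank and number of the test vectors, and not the cost of applying $f(H)$ to one of them, which depends on the interaction graph and can be large. Theorem~\ref{tm:lower} bounds the variance of \eqref{eq:GH}, and is not a lower bound for arbitrary algorithms. Finally, the constant $s$ is a worst-case value and is very small at low temperature, so the gain over rank $d-1$ is then asymptotic. Since Theorems~\ref{tm:variance} and~\ref{tm:clifford} use only the Frobenius norm bound of Theorem~\ref{tm:volume}, any better rate known for a particular model can be substituted. The exact exponent of $r_\star(d)$ as a function of the temperature remains open.

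\end{document}
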